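# Continuous Selections over Collectionwise Normal Spaces Characterize Weakly Compact Convex Sets and Reflexive Spaces

Claude

*Autonomous unpublished manuscript*

We prove that a closed convex subset $K$ of a Banach space is weakly compact iff every lower semicontinuous mapping from a collectionwise normal space to the nonempty closed convex subsets of $K$ has a norm continuous selection. More generally, Michael's selection theorem for collectionwise normal domains extends from compact convex values to weakly compact convex values, provided that the range has a strong Markushevich basis or the domain is strongly collectionwise normal. As an application, we characterize reflexive spaces by the existence of continuous approximate solutions of quasi-convex minimization problems over collectionwise normal parameter spaces.

2020 Mathematics Subject Classification: 54C65, 46B10, 46B26, 54D15, 90C31

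## 1. Introduction

Let $X$ be a Banach space, let $f:X\to\mathbb R$, and let $\varphi(t)\subseteq X$ be a nonempty closed convex constraint set depending on a point $t$ of a topological space $T$. The problem of minimizing $f$ over $\varphi(t)$ has the value $v(f,\varphi(t))=\inf\{f(x):x\in\varphi(t)\}$. Chakrabarty and Shunmugaraj [2] studied which properties of $X$ are expressed by the stability of such problems. They proved that $X$ is reflexive iff $v(f,\cdot)$ is Attouch-Wets continuous on the closed convex sets for all quasi-convex continuous inf-bounded $f$. They also noted that upper semicontinuity of the values, which amounts to lower semicontinuity of $\varphi$ [20, Theorem 3.3], requires nothing of $X$. We take up their question for the solutions. Assuming only that $\varphi$ is lower semicontinuous, we ask when feasible or nearly optimal points can be chosen continuously in $t$.

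By Michael's theorems [14], $\varphi$ has a continuous selection if $T$ is paracompact. It also has one if $T$ is only collectionwise normal and the sets $\varphi(t)$ are norm compact. In optimization, however, one usually has only weak compactness.

For reflexive $X$, selections were obtained when $T$ is the space of countable ordinals [16], a generalized ordered space [3], or a collectionwise normal countably paracompact space with paracompact Dieudonné completion [19]. Hilbert ranges over $\Sigma$-products of metrizable spaces are treated in [18]. These are cases of the Choban-Gutev-Nedev conjecture, which concerns reflexive ranges and collectionwise normal countably paracompact domains; see the survey [7]. Arbitrary domains are allowed in [8], under an additional upper semicontinuity condition on $\varphi$.

Countably paracompact normal domains cannot detect reflexivity, since over them selections exist for every separable $X$ [14, Theorem 3.1″]. Our aim is to do without countable paracompactness, and to show that weak compactness is then exactly the condition needed.

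Section 3 contains two covering results. In Section 4 we use them to select from weakly compact convex values over a collectionwise normal space, when $X$ has a strong Markushevich basis. Every reflexive space has such a basis, and no basis is needed if the domain is strongly collectionwise normal. In Section 5 we deduce characterizations of weakly compact convex sets and of reflexive spaces. We also obtain a scalar criterion for a mapping into a reflexive space to have a selection over a collectionwise normal domain, which contains the conjectured statement as a special case.

## 2. Notations and Preliminaries

Throughout, $X$ is a real Banach space with closed unit ball $B_X$ and dual $X^*$. Topological terms refer to the norm unless the weak topology is mentioned. We write $CC(X)$, $CCB(X)$ and $WKC(X)$ for the classes of nonempty convex subsets of $X$ that are closed, closed and bounded, and weakly compact, respectively. We put $d(x,A)=\inf_{a\in A}\|x-a\|$ and $d(A,B)=\inf_{b\in B}d(b,A)$.

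A function $f:X\to\mathbb R$ is quasi-convex (resp. inf-bounded) if all the sets $\{f\le\alpha\}$ are convex (resp. bounded). An $\varepsilon$-solution of the problem $(f,A)$ is a point $x\in A$ with $f(x)\le v(f,A)+\varepsilon$.

The letter $T$ denotes a $T_1$ space. A mapping $\varphi$ from $T$ to the nonempty subsets of a topological space is lower semicontinuous (l.s.c.) if $\{t:\varphi(t)\cap O\ne\emptyset\}$ is open for each open set $O$. A selection of $\varphi$ is a map $s$ with $s(t)\in\varphi(t)$ for all $t$. For an l.s.c. mapping $\varphi$ into $X$, the following two facts are immediate.

* **(L1)** The set $\{(t,x):d(x,\varphi(t))<r\}$ is open in $T\times X$.
* **(L2)** If $\Omega\subseteq T\times X$ is open and the sets $\psi(t)=\{x\in\varphi(t):(t,x)\in\Omega\}$ are nonempty, then $\psi$ and $t\mapsto\overline{\psi(t)}$ are l.s.c.

For $\varepsilon>0$, let $\mathcal U(\varphi,\varepsilon)$ be the open cover of $T$ by the sets
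$$U(x,\varepsilon)=\{t\in T:d(x,\varphi(t))<\varepsilon\},\qquad x\in X.$$

We follow [6] for general topology. Families of sets are understood as indexed families. A family is discrete if each point has a neighborhood meeting at most one member. It is $\sigma$-discrete (resp. $\sigma$-locally finite) if it is a countable union of discrete (resp. locally finite) families. The space $T$ is collectionwise normal if for each discrete family $(D_i)$ of closed sets there is a discrete family of open sets $N_i\supseteq D_i$. Closed subspaces inherit this property.

A closed shrinking of a cover $(U_i)$ is a cover by closed sets $F_i\subseteq U_i$. Every point-finite open cover of a normal space has one. By Dowker's theorem [4], each of the following is equivalent to countable paracompactness of a normal space:

* every countable open cover has a closed shrinking;
* for every decreasing sequence $(F_n)$ of closed sets with empty intersection, there are open sets $G_n\supseteq F_n$ with empty intersection.

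Rudin [17] constructed a collectionwise normal space that is not countably paracompact. We also use Stone's theorem in the following form: for each $r>0$, a pseudometric space has a locally finite cover by closed sets of diameter less than $r$.

The space $T$ is strongly collectionwise normal if each neighborhood of the diagonal in $T\times T$ contains $\{\rho<1\}$ for some continuous pseudometric $\rho$. Such spaces are collectionwise normal. They include paracompact Hausdorff spaces, linearly ordered spaces and Rudin's space [10, 12].

A Markushevich basis (M-basis) of $X$ is a biorthogonal system $(e_\gamma,e_\gamma^*)_{\gamma\in\Gamma}$ such that the $e_\gamma$ span a dense subspace and the $e^*_\gamma$ separate points. It is strong if
$$x\in\overline{\operatorname{span}}\{e_\gamma:e_\gamma^*(x)\neq0\}\quad\text{for every }x\in X.$$
Every weakly compactly generated space, in particular every reflexive space, has a strong M-basis. So do all Plichko spaces and all duals of Asplund spaces [9, Section 5.1]. The space $X$ is weakly Lindelöf determined iff it has an M-basis for which every $x^*\in X^*$ has countable support $\{\gamma:x^*(e_\gamma)\ne0\}$ [9, Chapter 5].

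## 3. Covers of the Parameter Space

In this section $T$ is collectionwise normal and $\mathcal U$ is a family of open subsets of $T$. We call a subset of $T$ *$\mathcal U$-small* if it is covered by a $\sigma$-discrete family of closed sets, each contained in a member of $\mathcal U$. Subsets and countable unions of small sets are small. For a subset of a closed subspace $P$, smallness in $T$ and smallness in $P$ are equivalent.

We begin with some standard consequences of collectionwise normality. The induction in (iii) is the one used for point-finite covers in [13].

**Lemma 3.1.**

(i) *Every $\mathcal U$-small set is contained in an open $\mathcal U$-small set.*

(ii) *If $\mathcal U=(U_i)$ and $P$ is closed and $\mathcal U$-small, then there is a partition of unity $(p_i)$ on $P$ whose closed supports form a locally finite family and satisfy $\operatorname{supp}p_i\subseteq U_i$.*

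(iii) *Let $P$ be closed and let $k:P\to\{0,1,2,\dots\}$ be lower semicontinuous. If every closed subset of $P$ on which $k$ is constant is $\mathcal U$-small, then $P$ is $\mathcal U$-small.*

**Proof.** Let $\mathcal D_1,\mathcal D_2,\dots$ be discrete families of closed sets witnessing that a given set is small. Expand each $\mathcal D_n$ to a discrete family of open sets $N_{n,D}\supseteq D$, each contained in a member of $\mathcal U$. Choose continuous functions $h_{n,D}:T\to[0,1]$ equal to $1$ on $D$ and to $0$ outside $N_{n,D}$. Then $h=\sum_n2^{-n}\sum_Dh_{n,D}$ is continuous.

(i) The open set $\{h>0\}$ contains the given set. It is covered by the countably many discrete closed families $(\{h_{n,D}\ge1/m\})_{D\in\mathcal D_n}$.

(ii) On $P$, the functions $2^{-n}h_{n,D}/h$ form a partition of unity whose cozero sets refine $\mathcal U$. Hence $(U_i\cap P)$ has a locally finite open refinement [6, Lemma 5.1.8]. Grouping its members according to $i$ and using normality of $P$ gives $(p_i)$.

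(iii) The sets $P_n=\{k\le n\}$ are closed, and $P_{-1}=\emptyset$. If $P_{n-1}$ is small, it lies in an open small set $N$. The set $P_n\setminus N$ is closed and $k=n$ on it, so $P_n$ is small. Thus $P=\bigcup_nP_n$ is small. □

If $P$ is covered by countably many closed sets, each lying in a member of $\mathcal U$, then the proof of (ii) uses only normality.

Without countable paracompactness, a locally finite family of closed sets need not expand to a locally finite family of open sets. The next theorem takes the place of such an expansion. Induction on the cardinality of a cover is familiar from [11], but here we have a hypothesis on only one cover.

**Theorem 3.2.** *In a collectionwise normal space, the union of a $\sigma$-locally finite family of closed $\mathcal U$-small sets is $\mathcal U$-small.*

**Proof.** Write each member of the family as a $\sigma$-discrete union of closed sets lying in members of $\mathcal U$. All these sets together form a $\sigma$-locally finite family. So it suffices to prove the following for every cardinal $\kappa$:

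> If $(F_\gamma)_{\gamma<\kappa}$ is a locally finite family of closed sets and $U_\gamma\supseteq F_\gamma$ are open, then $\bigcup_\gamma F_\gamma$ is $(U_\gamma)_{\gamma<\kappa}$-small.

This is clear for countable $\kappa$. Let $\kappa$ be uncountable and assume the assertion for smaller cardinals.

For $\gamma<\kappa$, the set $H_\gamma=\bigcup_{\delta<\gamma}F_\delta$ is closed and $(U_\delta)_{\delta<\gamma}$-small. By Lemma 3.1(i) and normality, there is an open set $N_\gamma\supseteq H_\gamma$ whose closure is $(U_\delta)_{\delta<\gamma}$-small. By Lemma 3.1(ii), $\overline{N_\gamma}$ has a locally finite closed cover $(P_{\gamma,\delta})_{\delta<\gamma}$ with $P_{\gamma,\delta}\subseteq U_\delta$. Put
$$E_\gamma=F_\gamma\setminus N_\gamma,\qquad F'_\delta=\bigcup_{\gamma>\delta}(F_\gamma\cap P_{\gamma,\delta}).$$

The closed sets $E_\gamma\subseteq U_\gamma$ are pairwise disjoint and form a locally finite family, hence a discrete one. Thus $E=\bigcup_\gamma E_\gamma$ is small. The family $(F_\gamma\cap P_{\gamma,\delta})_{\delta<\gamma<\kappa}$ is locally finite, so $(F'_\delta)_{\delta<\kappa}$ is a locally finite family of closed sets with $F'_\delta\subseteq U_\delta$. Moreover
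$$\bigcup_\gamma F_\gamma\subseteq E\cup\bigcup_\delta F'_\delta,\qquad F'_\delta\subseteq\bigcup_{\gamma>\delta}F_\gamma. \tag{1}$$

The new family satisfies the same hypotheses as the old one, so we can repeat the construction. We obtain families $(F^n_\gamma)_{\gamma<\kappa}$ and small sets $E^n$ for $n\ge0$, with $F^0_\gamma=F_\gamma$.

Suppose that a point $t\in\bigcup_\gamma F_\gamma$ lies in no $E^n$. By the first inclusion in (1), the finite set $\{\gamma:t\in F^n_\gamma\}$ is nonempty for every $n$. By the second, its largest element strictly decreases with $n$. This is impossible for ordinals. Hence $\bigcup_\gamma F_\gamma\subseteq\bigcup_nE^n$, and the latter set is small. □

The following lemma is the means by which compactness in a weaker topology will be used. Its branching argument is a local, finite form of Miščenko's argument on minimal covers [15].

**Lemma 3.3.** *Let $(C_i)_{i\in I}$ be a locally finite family of closed subsets of a topological space $Y$. Let $\psi$ be an l.s.c. mapping from the collectionwise normal space $T$ to the nonempty subsets of $Y$, such that each $\psi(t)$ is covered by finitely many of the $C_i$. If $V_i\supseteq\{t:\psi(t)\cap C_i\ne\emptyset\}$ are open sets, then $T$ is $(V_i)_{i\in I}$-small.*

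**Proof.** For finite $S\subseteq I$, put $C_S=\bigcup_{i\in S}C_i$ and $F_S=\{t:\psi(t)\subseteq C_S\}$. The set $F_S$ is closed because $\psi$ is l.s.c. Let $k(t)=\min\{|S|:t\in F_S\}$, so that $1\le k(t)<\infty$.

Fix $t$. We claim that for each $n\le k(t)$ there are a neighborhood $W$ of $t$ and a finite family $\mathcal S$ of $n$-element subsets of $I$ such that
$$F_{S'}\cap W\ne\emptyset\ \Longrightarrow\ S'\text{ contains a member of }\mathcal S. \tag{2}$$

For $n=0$, take $W=T$ and $\mathcal S=\{\emptyset\}$. Suppose that (2) holds for some $n<k(t)$. For each $S\in\mathcal S$ there is a point of $\psi(t)$ outside $C_S$. Choose an open neighborhood $O_S$ of this point such that the set $I_S=\{i:O_S\cap C_i\neq\emptyset\}$ is finite and disjoint from $S$. Shrink $W$ so that $\psi(t')$ meets every $O_S$ for all $t'\in W$. If now $F_{S'}$ meets $W$, then $S'$ contains some $S\in\mathcal S$ and also some $i\in I_S$. So the sets $S\cup\{i\}$, with $S\in\mathcal S$ and $i\in I_S$, satisfy (2) for $n+1$. This proves the claim.

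Taking $n=k(t)$, we see that $k\ge k(t)$ on $W$, and that $W$ meets only finitely many of the sets $F_{S'}$ with $|S'|=k(t)$. In particular $k$ is lower semicontinuous.

Let $L$ be a closed set on which $k$ has the constant value $n$. Then $(F_S\cap L)_{|S|=n}$ is a locally finite closed cover of $L$. If $t\in F_S\cap L$ and $i\in S$, then $\psi(t)$ meets $C_i$ by minimality of $|S|$. Thus $F_S\cap L\subseteq V_i$ for any $i\in S$. By Theorem 3.2, $L$ is small, and Lemma 3.1(iii) finishes the proof. □

## 4. Selections from Weakly Compact Convex Sets

The following result of Michael is contained in Theorems 3.1′ and 3.2′ of [14].

**Theorem 4.1.** *An l.s.c. mapping from $T$ to the nonempty norm compact convex subsets of $X$ has a continuous selection if $T$ is collectionwise normal, or if $T$ is normal and $X$ is separable.*

To pass to weakly compact values we need two lemmas. The first is Michael's method of successive approximations [14].

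**Lemma 4.2.** *Let $T$ be collectionwise normal and let $\mathcal X$ be $WKC(X)$ or $CC(X)$. Suppose that $T$ is $\mathcal U(\varphi,\varepsilon)$-small for every l.s.c. $\varphi:T\to\mathcal X$ and every $\varepsilon>0$. Then every such $\varphi$ has a continuous selection. Normality of $T$ suffices if smallness is always witnessed by a countable family.*

**Proof.** Lemma 3.1(ii), or the remark after it, gives a locally finite partition of unity $(p_x)_{x\in X}$ subordinated to $\mathcal U(\varphi,\varepsilon)$. The map $g=\sum_xp_x\,x$ is continuous, and $d(g(t),\varphi(t))<\varepsilon$ by convexity.

Starting with $\varphi_1=\varphi$, choose in this way a continuous $g_n$ with $d(g_n(t),\varphi_n(t))<2^{-n}$, and put
$$\varphi_{n+1}(t)=\overline{\{x\in\varphi_n(t):\|x-g_n(t)\|<2^{-n}\}}.$$
By (L2), $\varphi_{n+1}$ is an l.s.c. mapping into $\mathcal X$. Since $\|g_{n+1}(t)-g_n(t)\|\le2^{-n+1}$, the maps $g_n$ converge uniformly. Their limit is a continuous selection of $\varphi$. □

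**Lemma 4.3.** *If $T$ is collectionwise normal and $\Gamma$ is any set, then every l.s.c. mapping $\varphi:T\to WKC(c_0(\Gamma))$ has a continuous selection.*

**Proof.** Fix $\varepsilon>0$. By Lemma 4.2, it is enough to show that $T$ is $\mathcal U(\varphi,4\varepsilon)$-small.

Let $\Delta$ consist of the coordinate functionals of $c_0(\Gamma)$ and their negatives. For each $r>0$, the closed sets $\{g\ge r\}$, $g\in\Delta$, form a locally finite family. Hence, for finite $S\subseteq\Delta$, the sets
$$O_S=\{x:g(x)>\varepsilon\text{ for all }g\in S\},\qquad Q_S=\{x:g(x)<3\varepsilon\text{ for all }g\in\Delta\setminus S\}$$
are open. So are the sets
$$V_S=\{t:\varphi(t)\cap O_S\ne\emptyset\},\qquad G_S=\{t:\varphi(t)\cap Q_S\neq\emptyset\}.$$

*Step 1. Every closed set $P\subseteq G_S$ is $\mathcal U(\varphi,4\varepsilon)$-small.*

Let $Z_S$ be the countable set of vectors that have all coordinates in $\varepsilon\mathbb Z$ and are supported on the coordinates occurring in $S$. Each point of $Q_S$ is at distance at most $3\varepsilon$ from a point of $Z_S$. Thus the sets $U(z,4\varepsilon)$, $z\in Z_S$, cover $P$. This cover is point-finite, because each $\varphi(t)$ is bounded and bounded subsets of $Z_S$ are finite. It therefore has a countable closed shrinking on $P$.

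*Step 2. Every closed set $P\subseteq V_S$ is small for the family consisting of $G_S$ and the sets $V_{S\cup\{g\}}$, $g\in\Delta\setminus S$.*

Consider the closed set $R=P\setminus G_S$. For $t\in R$, the weakly open sets $\{g>2\varepsilon\}$, $g\in\Delta\setminus S$, cover $\varphi(t)$. By weak compactness, finitely many of them do. We may therefore apply Lemma 3.3 on $R$ with
$$\psi(t)=\varphi(t)\cap O_S,\qquad C_g=\{g\ge2\varepsilon\}\quad(g\in\Delta\setminus S).$$
If $\psi(t)$ meets $C_g$, then $t\in V_{S\cup\{g\}}$. So $R$ is small, and it lies in an open small set $N$. The remaining set $P\setminus N$ is closed and contained in $G_S$.

*Step 3. The space $T$ is $\mathcal U(\varphi,4\varepsilon)$-small.*

We construct successive generations of closed sets $P$, each labeled by a finite set $S$ with $P\subseteq V_S$. The initial generation consists of $T$, labeled by $\emptyset$. By Step 2, a set $P$ with label $S$ is the union of a $\sigma$-discrete family of closed sets, each contained in $G_S$ or in some $V_{S\cup\{g\}}$ with $g\notin S$. Call those contained in $G_S$ terminal. Put each of the others in the next generation, with a corresponding label $S\cup\{g\}$.

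By induction every generation is $\sigma$-discrete, and hence so is the family of all terminal sets. By Step 1, the union of the terminal sets is $\mathcal U(\varphi,4\varepsilon)$-small.

Suppose that some $t$ lies in no terminal set. Following $t$ through the generations, we find distinct $g_1,g_2,\ldots\in\Delta$ with $t\in V_{\{g_1,\dots,g_n\}}$ for every $n$. The weakly compact sets
$$\{x\in\varphi(t):g_1(x)\ge\varepsilon,\dots,g_n(x)\ge\varepsilon\}$$
are nonempty and decreasing, so they have a common point. That point has infinitely many coordinates of modulus at least $\varepsilon$, which is impossible in $c_0(\Gamma)$. Hence the terminal sets cover $T$. □

We can now prove our main theorem. Case (a) follows quickly from Theorem 4.1. The substance lies in (b), from which (c) is derived.

**Theorem 4.4.** *An l.s.c. mapping $\varphi:T\to WKC(X)$ has a norm continuous selection in each of the following cases.*

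(a) *$T$ is normal and $X$ is separable.*

(b) *$T$ is collectionwise normal and $X$ has a strong M-basis.*

(c) *$T$ is strongly collectionwise normal and $X$ is an arbitrary Banach space.*

**Proof.** In each case we fix $\varepsilon>0$ and verify the hypothesis of Lemma 4.2.

(a) Choose $x_j^*\in B_{X^*}$ with $\|x\|=\sup_j|x_j^*(x)|$ for all $x$. The operator $Jx=(x_j^*(x)/j)_j$ from $X$ to $c_0$ is compact, so the l.s.c. mapping $J\varphi$ has norm compact convex values. By Theorem 4.1, there are points $y(t)\in\varphi(t)$ such that $Jy$ is continuous. Then $t\mapsto\|y(t)-z\|$ is lower semicontinuous for every $z\in X$. As $z$ runs through a countable dense set, the closed sets $\{t:\|y(t)-z\|\le\varepsilon\}\subseteq U(z,2\varepsilon)$ cover $T$.

(b) We apply Lemma 4.3 twice. The first application attaches to each $t$ a separable subspace meeting $\varphi(t)$. The second controls functionals that norm this subspace.

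Let $(e_\gamma,e^*_\gamma)_{\gamma\in\Gamma}$ be a strong M-basis, normalized so that $\|e^*_\gamma\|=1$. Then $Jx=(e^*_\gamma(x))_\gamma$ defines a bounded operator from $X$ to $c_0(\Gamma)$. By Lemma 4.3, $J\varphi$ has a continuous selection $a:T\to c_0(\Gamma)$. Put
$$\Gamma(t)=\{\gamma:a_\gamma(t)\neq0\},\qquad Y(t)=\overline{\operatorname{span}}\{e_\gamma:\gamma\in\Gamma(t)\}.$$
Since the basis is strong, $\varphi(t)\cap Y(t)\neq\emptyset$. The mapping $Y$ is l.s.c., because a finite subset of $\Gamma(t)$ is contained in $\Gamma(t')$ for all $t'$ near $t$. By (L1) and (L2),
$$\psi(t)=\overline{\{x\in\varphi(t):d(x,Y(t))<\varepsilon\}}$$
defines an l.s.c. mapping into $WKC(X)$.

For each finite set $F\subseteq\Gamma$, let $E_F=\operatorname{span}\{e_\gamma:\gamma\in F\}$. Choose a dense sequence $(z_{F,m})_m$ in $E_F$ and functionals $x^*_{F,j}\in B_{X^*}$ with $\|z\|=\sup_j|x^*_{F,j}(z)|$ for $z\in E_F$. Put
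$$w_F(t)=\min\big(\{1\}\cup\{|a_\gamma(t)|:\gamma\in F\}\big).$$
Then $w_F(t)>0$ iff $F\subseteq\Gamma(t)$, and $|w_F(t)-w_F(t')|\le\|a(t)-a(t')\|$. Since $a$ is a continuous map into $c_0(\Gamma)$, the family $(\{w_F\ge r\})_F$ is locally finite for each $r>0$.

Let $\Lambda$ be the set of all pairs $(F,j)$, and define operators
$$J_t:X\to c_0(\Lambda),\qquad J_tx=\Big(\tfrac1j\,w_F(t)\,x^*_{F,j}(x)\Big)_{(F,j)\in\Lambda}.$$
We have $\|J_t\|\le1$ and $\|J_t-J_{t'}\|\le\|a(t)-a(t')\|$. Hence $t\mapsto J_t\psi(t)$ is an l.s.c. mapping into $WKC(c_0(\Lambda))$. By Lemma 4.3, there are points $y(t)\in\psi(t)$ such that $t\mapsto J_ty(t)$ is continuous. In particular,
$$t\mapsto x^*_{F,j}(y(t))\ \text{ is continuous on the open set }\{w_F>0\}. \tag{3}$$

Consider the closed sets
$$D(F,m,n)=\overline{\{t:w_F(t)\ge1/n,\ \|y(t)-z_{F,m}\|<2\varepsilon\}}.$$
They cover $T$, because $d(y(t),Y(t))\le\varepsilon$. For fixed $m$ and $n$ they form a locally finite family.

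Let $t_0\in D(F,m,n)$ and write $z=z_{F,m}$. Since $w_F(t_0)\geq 1/n$, we have $F\subseteq\Gamma(t_0)$. Choose a finite set $H$ with $F\subseteq H\subseteq\Gamma(t_0)$ and a point $z'\in E_H$ with $\|y(t_0)-z'\|<2\varepsilon$. Applying (3) to $H$ at $t_0$ gives
$$|x^*_{H,j}(y(t_0)-z)|\le2\varepsilon\quad\text{for all }j.$$
As $z'-z\in E_H$, it follows that $\|z'-z\|\le4\varepsilon$, and so $\|y(t_0)-z\|<6\varepsilon$. Thus $D(F,m,n)\subseteq U(z_{F,m},6\varepsilon)$. By Theorem 3.2, $T$ is $\mathcal U(\varphi,6\varepsilon)$-small.

(c) Choose a continuous pseudometric $\rho$ with
$$\{\rho<1\}\subseteq\bigcup_{x\in X}U(x,\varepsilon)\times U(x,\varepsilon).$$
By Stone's theorem and Theorem 3.2, it suffices to prove that each nonempty closed set $P$ of $\rho$-diameter less than $1$ is $\mathcal U(\varphi,3\varepsilon)$-small.

Fix $t_0\in P$ and put $K=\varphi(t_0)$. Then $d(K,\varphi(t))<2\varepsilon$ for all $t\in P$. Hence
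$$t\mapsto\overline{\{x\in K:d(x,\varphi(t))<2\varepsilon\}}$$
is an l.s.c. mapping on $P$ with nonempty weakly compact convex values. These values lie in the weakly compactly generated space $\overline{\operatorname{span}}\,K$, so by (b) there is a continuous selection $g$. It satisfies $d(g(t),\varphi(t))\le2\varepsilon$ on $P$.

Take a locally finite closed cover of $X$ by sets of diameter less than $\varepsilon$. Their preimages under $g$ form a locally finite closed cover of $P$ that refines $\mathcal U(\varphi,3\varepsilon)$. By Theorem 3.2, $P$ is small. □

In each of the three cases, a continuous selection given on a closed subset of $T$ extends to a continuous selection on $T$. To see this, replace the values of $\varphi$ on that subset by the selected singletons.

Collectionwise normality cannot be weakened in (b), as a standard example shows. Given a discrete family $(D_i)_{i\in I}$ of closed sets, let $\varphi(t)=\{e_i\}\subseteq\ell_2(I)$ for $t\in D_i$, and let $\varphi(t)$ be the unit ball for all other $t$. This mapping is l.s.c. If $s$ is a continuous selection, the sets $\{t:\|s(t)-e_i\|<1/3\}$ form a discrete open expansion of $(D_i)$. We do not know whether the assumption on $X$ in (b) can be omitted.

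## 5. Characterizations and Continuity of Approximate Solutions

When all the constraint sets lie in one fixed convex set, no assumption on $X$ is needed, and Theorem 4.4 has a converse.

**Theorem 5.1.** *For a nonempty closed convex subset $K$ of a Banach space, the following are equivalent.*

(i) *$K$ is weakly compact.*

(ii) *For every collectionwise normal space $T$, every l.s.c. mapping from $T$ to the nonempty closed convex subsets of $K$ has a continuous selection.*

(iii) *The selection property in (ii) holds for some normal space $T$ that is not countably paracompact.*

**Proof.** (i) ⇒ (ii): Apply Theorem 4.4(b) in the weakly compactly generated space $\overline{\operatorname{span}}\,K$.

(ii) ⇒ (iii): Take Rudin's space [17].

(iii) ⇒ (i): Suppose that $K$ is not weakly compact. By Šmulian's theorem [5, Theorem V.6.2], there is a decreasing sequence $(K_n)$ of nonempty closed convex subsets of $K$ with empty intersection. By Dowker's theorem, there are closed sets $T=F_1\supseteq F_2\supseteq\cdots$ with empty intersection such that any open sets $G_n\supseteq F_n$ have a common point.

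Put $\varphi(t)=K_n$ for $t\in F_n\setminus F_{n+1}$. This mapping is l.s.c., since its values on the open set $T\setminus F_{n+1}$ contain $K_n$. Let $s$ be a continuous selection. The open sets $G_n=\{t:d(s(t),K_n)<1/n\}$ contain $F_n$, so they have a common point $t$. For $n\ge m$ we have $d(s(t),K_m)\le d(s(t),K_n)<1/n$. Hence $s(t)\in\bigcap_mK_m$, a contradiction. □

The last implication uses the usual link between selections and countable paracompactness; compare [7, 14]. The new part of the theorem is (i) ⇒ (ii).

**Corollary 5.2.** *A nonempty closed convex subset $K$ of a Banach space has the selection property of Theorem 5.1 over all normal spaces iff it is weakly compact and separable.*

**Proof.** Sufficiency follows from Theorem 4.4(a), and weak compactness is necessary by Theorem 5.1. If $K$ is not separable, it contains points $x_\alpha$, $\alpha<\omega_1$, at mutual distances at least some $r>0$. Bing's Example G [1] gives a normal space with a closed discrete subset $\{t_\alpha:\alpha<\omega_1\}$ whose points do not have pairwise disjoint neighborhoods. Put $\varphi(t_\alpha)=\{x_\alpha\}$, and $\varphi(t)=K$ elsewhere. This mapping is l.s.c., and a continuous selection would provide such neighborhoods. □

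We return to minimization problems. The next theorem is the counterpart, for solutions, of the characterization of reflexivity by values in [2, Theorem 4.3].

**Theorem 5.3.** *For a Banach space $X$, the following are equivalent. In (ii)–(iv), $T$ ranges over all collectionwise normal spaces.*

(i) *$X$ is reflexive.*

(ii) *Every l.s.c. mapping $\varphi:T\to CCB(X)$ has a continuous selection.*

(iii) *Let $\varphi:T\to CC(X)$ be l.s.c. and let $f:X\to\mathbb R$ be quasi-convex, continuous and inf-bounded. If $u:T\to\mathbb R$ is continuous and $v(f,\varphi(t))<u(t)$ for all $t$, then $\varphi$ has a continuous selection $s$ with $f(s(t))\le u(t)$ for all $t$.*

(iv) *Let $\varphi$ and $f$ be as in (iii). If $t\mapsto v(f,\varphi(t))$ is finite and continuous, then for every $\varepsilon>0$ there is a continuous map $s:T\to X$ such that each $s(t)$ is an $\varepsilon$-solution of $(f,\varphi(t))$.*

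**Proof.** (i) ⇒ (ii): A reflexive space has a strong M-basis and satisfies $CCB(X)=WKC(X)$. So Theorem 4.4(b) applies.

(ii) ⇒ (iii): By (L2), $t\mapsto\overline{\{x\in\varphi(t):f(x)<u(t)\}}$ is an l.s.c. mapping into $CCB(X)$. Any continuous selection of it has the required properties.

(iii) ⇒ (iv): Take $u(t)=v(f,\varphi(t))+\varepsilon$.

(iv) ⇒ (i): Let $\varphi$ be an l.s.c. mapping from $T$ to the nonempty closed convex subsets of $B_X$, and let $f=d(\cdot,B_X)$. The value function is identically zero, so (iv) gives a continuous selection of $\varphi$. By Theorem 5.1, $B_X$ is weakly compact. □

Continuity of the value function is also necessary for the conclusion of (iv), since that conclusion makes it a uniform limit of the continuous functions $f\circ s$. Thus, for these problems in a reflexive space, the value is continuous exactly when $\varepsilon$-solutions can be chosen continuously for every $\varepsilon>0$.

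Taking the norm as the objective function, we find that in a reflexive space the only obstruction to a selection is a scalar one.

**Corollary 5.4.** *Let $X$ be reflexive and let $T$ be collectionwise normal. An l.s.c. mapping $\varphi:T\to CC(X)$ has a continuous selection iff $t\mapsto d(0,\varphi(t))$ is bounded above by a continuous real function.*

**Proof.** If $s$ is a continuous selection, then $\|s(\cdot)\|$ is such a bound. Conversely, if $b$ is such a bound, apply Theorem 5.3(iii) with $f=\|\cdot\|$ and $u=b+1$. □

If $T$ is also countably paracompact, a continuous bound always exists. Indeed, take a locally finite partition of unity $(p_n)$ subordinated to the open sets $\{t:d(0,\varphi(t))<n\}$, and use $\sum_nnp_n$. This special case is the statement conjectured by Choban, Gutev and Nedev [3, 7].

We finish with countably paracompact strongly collectionwise normal domains. For these, the results of Section 3 identify all admissible ranges among the spaces with an M-basis. We write $\omega_1$ for the space of countable ordinals.

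**Theorem 5.5.** *For a Banach space $X$ with an M-basis, the following are equivalent.*

(i) *$X$ is weakly Lindelöf determined.*

(ii) *Every l.s.c. mapping from a countably paracompact strongly collectionwise normal space to $CC(X)$ has a continuous selection.*

(iii) *Every l.s.c. mapping from $\omega_1$ to $CC(X)$ has a continuous selection.*

**Proof.** (i) ⇒ (ii): Fix an M-basis $(e_\gamma,e_\gamma^*)_{\gamma\in\Gamma}$ for which all functionals have countable support. Let $\varphi:T\to CC(X)$ be as in (ii) and let $\varepsilon>0$. By Lemma 4.2, it suffices to show that $T$ is $\mathcal U(\varphi,\varepsilon)$-small.

For finite $F\subseteq\Gamma$, put
$$E_F=\operatorname{span}\{e_\gamma:\gamma\in F\},\qquad W_F=\{t:d(E_F,\varphi(t))<\varepsilon\}.$$
The sets $W_F$ cover $T$, and each is a union of countably many members of $\mathcal U(\varphi,\varepsilon)$. The function $k(t)=\min\{|F|:t\in W_F\}$ is upper semicontinuous.

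We claim that each $t$ belongs to only countably many $W_F$ with $|F|=k(t)$. Let $\mathcal A$ be the family of supports of those $x^*\in B_{X^*}$ that satisfy $x^*\ge\varepsilon$ on $\varphi(t)$. By the separation theorem, $t\in W_F$ iff $F$ meets every member of $\mathcal A$.

As in [15], we construct for each $n\le k(t)$ a countable family $\mathcal S_n$ of $n$-element sets such that every $F$ with $t\in W_F$ contains a member of $\mathcal S_n$. Start with $\mathcal S_0=\{\emptyset\}$. If $n<k(t)$, each $S\in\mathcal S_n$ is disjoint from some $A_S\in\mathcal A$, and we put $\mathcal S_{n+1}=\{S\cup\{\gamma\}:S\in\mathcal S_n,\ \gamma\in A_S\}$. Taking $n=k(t)$ proves the claim.

Let $L$ be a closed set on which $k$ has the constant value $n$. Choose a continuous pseudometric $\rho$ with
$$\{\rho<1\}\subseteq(T\setminus L)^2\cup\bigcup_{|F|=n}W_F^2.$$
Let $P\subseteq L$ be closed, of $\rho$-diameter less than $1$, and let $t_0\in P$. Then $P$ is covered by the sets $W_F$ with $|F|=n$ that contain $t_0$. By the claim, $P$ is covered by countably many members of $\mathcal U(\varphi,\varepsilon)$, and a closed shrinking shows that $P$ is small. By Stone's theorem and Theorem 3.2, $L$ is small.

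Finally, take a closed shrinking $(T_N)$ of the countable open cover $(\{k\le N\})_N$. Lemma 3.1(iii), applied to $N-k$ on $T_N$, shows that every $T_N$ is small. Hence so is $T$.

(ii) ⇒ (iii): The space $\omega_1$ is linearly ordered and countably compact.

(iii) ⇒ (i): Fix an M-basis. Suppose that some $x^*\in X^*$ satisfies $x^*(e_{\gamma_\alpha})\ne0$ for distinct indices $\gamma_\alpha$, $\alpha<\omega_1$. The sets
$$\varphi(\alpha)=\{x\in\overline{\operatorname{span}}\{e_{\gamma_\beta}:\beta\ge\alpha\}:x^*(x)=1\}$$
belong to $CC(X)$ and decrease with $\alpha$. Since $[0,\alpha]$ is open, $\varphi$ is l.s.c. A continuous map from $\omega_1$ to a metric space is eventually constant, so (iii) yields a point $x$ common to all the sets $\varphi(\alpha)$. Every $e_\gamma^*$ vanishes at $x$. Hence $x=0$, which contradicts $x^*(x)=1$. □

Reflexive spaces are weakly Lindelöf determined, so Theorem 5.5 includes the result of Nedev [16].
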